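# Separation of stable multi-set inequalities beyond cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

Koster and Zymolka proved that the cycle inequalities of the stable multi-set polytope can be separated in polynomial time. These inequalities have defect at most 1, where the *defect* of a valid inequality with integer data is twice its largest violation over the linear relaxation. We extend their theorem to every fixed defect $k$. For a graph with $n$ vertices and $m$ edges, we construct a relaxation that satisfies **all** valid inequalities of defect at most $k$ and has a linear formulation of size $O((2kn)^k\,k(n+m))$, regardless of the vertex and edge bounds. For $k=1$ it is exactly the cycle relaxation.

The cycle inequalities describe the first Chvátal closure. We show that, for every objective and every $t\ge1$, the new relaxation closes at least the fraction $k/(k+2t-2)$ of the gap closed by the $t$-th closure. Thus, for fixed $t$ and $\varepsilon$, a linear program of size $n^{O(t/\varepsilon)}$ achieves the fraction $1-\varepsilon$.

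Both exponents are optimal up to a constant factor among linear and semidefinite formulations, for large fixed $k$ and for fixed $t\ge2$ and small fixed $\varepsilon$, respectively.

*Keywords:* stable multi-sets, separation, Chvátal closure, extended formulations

---

This paper is concerned with cutting planes for stable multi-sets that can be handled in polynomial time when the bounds are encoded in binary. Its starting point is the separation theorem for cycle inequalities of Koster and Zymolka [14, Theorem 3.14]. Their algorithm keeps track of parities. We use residues modulo $2k$ instead and obtain a hierarchy of relaxations whose first level is the cycle relaxation.

Section 1 reviews earlier work and states the results, and Section 2 fixes the notation. Section 3 constructs the relaxations and proves the two main results, Theorems 3.8 and 3.11. The matching lower bounds follow in Section 4, and Section 5 lists some open questions.

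## 1 Stable multi-sets and their cutting planes

Let $G=(V,E)$ be a graph with positive integer bounds $\alpha_v$, $v\in V$, and $\beta_{uv}$, $uv\in E$. The *stable multi-sets* [13] are the integer points of

$$T_{LP}=\{x\in\mathbb R^V \mid 0\le x_v\le\alpha_v\ \ \forall v\in V,\quad x_u+x_v\le\beta_{uv}\ \ \forall uv\in E\}.$$

Their convex hull is $T_{IP}$. If all bounds equal 1, they are the stable sets of $G$. We write $z_{LP}(c)$ and $z_{IP}(c)$ for the maxima of $c^Tx$ over the two polytopes.

### 1.1 Cycle inequalities and generalizations

A cycle $C$ with edge bound sum $\beta(C)$ gives the *cycle inequality*

$$\sum_{v\in C}x_v\le\lfloor\tfrac12\beta(C)\rfloor .\tag{1}$$

Adding these inequalities to $T_{LP}$ yields its first Chvátal closure [13]. Polynomial time separation algorithms are due to Koster and Zymolka [14] and to Cheng and de Vries [4]; see also Caprara and Fischetti [3]. By a theorem of Gijswijt and Schrijver [9], no further inequalities are needed for graphs without a bad $K_4$ subdivision.

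Let $c^Tx\le\gamma$ be valid for $T_{IP}$, with $c$ and $\gamma$ integer. Following Lovász and Schrijver [17], who treated stable sets, we call $2(z_{LP}(c)-\gamma)$ its *defect*. Inequality (1) has defect at most 1. A bound on the defect does not bound the support of an inequality.

**Example 1.1** Let $k\ge1$, and let $G$ arise from $K_{k+2}$ by replacing the edges with paths of odd length. Choose $h\in\mathbb N_0^V$, $\alpha_v>h_v$, and $\beta_{uv}=h_u+h_v+1$. Then

$$\sum_{v\in V}(x_v-h_v)\le\tfrac12(|V|-k)$$

is valid and has defect $k$.

To see this, put $y=x-h$. On a path with $2j$ inner vertices between branch vertices $u$ and $v$, the inner values of $y$ sum to at most $j$, and also to at most $j+1-y_u-y_v$. If a branch vertex $u$ has $y_u\ge1$, use the second bound for the paths at $u$ and the first elsewhere. Otherwise use the first bound throughout. This proves validity. Over $T_{LP}$ the left hand side has maximum $|V|/2$, since $V$ can be partitioned into one cycle and some edges.

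### 1.2 Two questions

Cycle inequalities have both small defect and small Chvátal rank. This suggests two questions:

(i) Does polynomial time separation extend to every fixed defect?

(ii) How much of the strength of higher Chvátal closures is available in polynomial time?

For stable sets, $k$ rounds of the Lovász–Schrijver operator imply all inequalities of defect at most $k$ [17]. That operator needs binary variables, and the transformation of stable multi-sets to stable sets in [14] is only pseudo-polynomial. Theorem 3.8 answers (i) for arbitrary bounds by means of a compact relaxation $R_k$. As in [17], a superclass is separated: if a point violates a valid inequality of defect at most $k$, the algorithm returns a violated valid inequality, possibly one of larger defect.

Concerning (ii), fixed-rank closures have been approximated for set covering by Bienstock and Zuckerberg [2]. For packing problems this was done by Mastrolilli [18] with semidefinite programs, and recently by Eisenbrand, Fiorini, Rohwedder, and Wei [7] with linear programs. These results allow an error of $\varepsilon$ times the *objective value*.

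For stable multi-sets, such an error can exceed the whole integrality gap. Rounding down a half integer optimum shows that the gap is at most $\frac12\|c\|_1$, however large the bounds are. In all experiments of [14] it is below 3% of the LP value. Example 1.1 with $h=0$ and long paths shows the same effect for stable sets.

Theorem 3.11 instead bounds the error relative to the *gap closed*. For every objective, $R_k$ lowers the LP bound by at least $k/(k+2t-2)$ times as much as the $t$-th Chvátal closure does. To our knowledge this is new even for stable sets. The comparison is one-sided, as $R_k$ may be stronger than the closure. Theorem 4.2 shows that the exponents in both results have the right order.

## 2 Definitions and preliminaries

Graphs are simple, and $n=|V|\ge1$, $m=|E|$. We do not assume instances to be irreducible. For $S\subseteq V$, we write $e^S$ for its characteristic vector, $x[S]$ for the restriction of $x$, and $x(S)=\sum_{v\in S}x_v$. A vector indexed by a subset is padded with zeros when it is added to a longer vector.

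For a polytope $P$, let $z(P,c)=\max\{c^Tx\mid x\in P\}$. Its *Chvátal closure* is

$$P'=\{x\mid c^Tx\le\lfloor z(P,c)\rfloor\text{ for all integer }c\}.$$

Put $P^{(0)}=P$, $P^{(t)}=(P^{(t-1)})'$, and $T^{(t)}=T_{LP}^{(t)}$. If $P$ is rational, then $P'\subseteq P$ is a rational polytope with the same integer points [5, 21]. The closure preserves inclusions and commutes with integer translations and with padding by zeros. All vertices of $T_{LP}$ are *half integer*, that is, they lie in $\frac12\mathbb Z^V$ [14, Lemma 3.1].

Let $H$ be a graph with vertex set $W$. We write $\mathrm{FRAC}(H)$ for its linear relaxation with all bounds equal to 1. For $A\subseteq W$, let $\Gamma(A)$ be the set of vertices with a neighbor in $A$; this set may meet $A$. A vector $a\in\mathbb Z^W$ has *positive surplus* on $H$ if $a\ge\mathbb 1$ and $a(\Gamma(S))>a(S)$ for every nonempty stable set $S$. We set

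$$\delta(H,a)=\min\{a(W)-2a(S)\mid S\text{ stable in }H\}.$$

A *linear formulation* of size $s$ represents a polytope as an affine image of a polyhedron given by $s$ inequalities and some equations. By Balas [1], the convex hull of a union of polytopes with formulations of sizes $s_i$ has an explicit formulation of size at most $\sum_i(s_i+1)$.

A *semidefinite formulation* of size $s$ represents a set as an affine image of an affine section of the cone of positive semidefinite $s\times s$ matrices. Linear formulations of polytopes are a special case.

## 3 Polyhedral results

Section 3.1 attaches a weighted graph to each objective. Section 3.2 defines $R_k$, and Section 3.3 shows that it is strong on all these graphs at once. The two main theorems are derived in Sections 3.4 and 3.5.

### 3.1 Half integer optima of the linear relaxation

Let $x^*\in T_{LP}$ be half integer. Its *tight graph* $H$ has the vertex set $F=\{v\mid x^*_v\notin\mathbb Z\}$ and contains the edges $uv\in E$ inside $F$ with $x_u^*+x_v^*=\beta_{uv}$.

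**Lemma 3.1** *For all $t\ge0$, we have $\lfloor x^*\rfloor+\mathrm{FRAC}(H)^{(t)}\subseteq T^{(t)}$.*

**Proof.** By the properties of the closure, it suffices to treat $t=0$. For $p\in \mathrm{FRAC}(H)$, the point $\lfloor x^*\rfloor+p$ lies between $\lfloor x^*\rfloor$ and $\lceil x^*\rceil$. It satisfies the vertex bounds and the bounds on the edges of $H$. Any other edge with $i$ ends in $F$ has slack at least $i/2$ at $x^*$, so its bound holds even for $\lceil x^*\rceil$. ■

The next lemma is a form of the reduction of Nemhauser and Trotter [19]. See [11, 12] for systems with two variables per inequality, and [16] for the use of surplus in branching algorithms.

**Lemma 3.2** *Let $c\in\mathbb Z^V$. Among the half integer maximizers of $c^Tx$ over $T_{LP}$, choose $x^*$ with $|F|$ minimum. Let $H$ be its tight graph and $a=c[F]$. Then*

*(i) $a$ is a non-negative combination of the vectors $e^{\{u,v\}}$, $uv\in E(H)$;*

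*(ii) $c^Tx\le z_{LP}(c)+a^T(x-x^*)[F]$ for all $x\in T_{LP}$;*

*(iii) $a$ has positive surplus on $H$;*

*(iv) every valid inequality $c^Tx\le\gamma$ has defect at most $\delta(H,a)$.*

**Proof.** By duality, $c$ is a non-negative combination of the normals of the constraints that are tight at $x^*$. A tight constraint either belongs to an edge of $H$ or involves no vertex of $F$. This gives (i). It also shows that $x^*$ maximizes $\sum_{v\notin F}c_vx_v$ over $T_{LP}$, which is (ii).

Let $v\in F$, and let $S\ne\emptyset$ be stable in $H$. By Lemma 3.1, the points $x^*-\frac12e^{\{v\}}$ and $x^*+\frac12e^S-\frac12e^{\Gamma(S)}$ belong to $T_{LP}$. They are half integer and have fewer fractional entries than $x^*$, so they are not optimal. This proves (iii).

For every stable set $S$ of $H$, the stable multi-set $\lfloor x^*\rfloor+e^S$ has value $z_{LP}(c)-\frac12(a(F)-2a(S))$. This value is at most $\gamma$, which gives (iv). ■

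We call $(x^*,H,a)$ a *core* of $c$.

### 3.2 A compact relaxation

Fix $k\ge1$ and put $q=2k$. A *pair* consists of integer vectors $0\le x,x'\le\alpha$ with

$$x_u+x'_v\le\beta_{uv}\quad\text{and}\quad x'_u+x_v\le\beta_{uv}\qquad\forall uv\in E .$$

This doubling of variables is standard, cf. [11]. A *pattern* is a set $\sigma\subseteq V\times\{0,\dots,q-1\}$. A pair *obeys* $\sigma$ if $x_v\equiv x'_v\equiv\rho\pmod q$ for all $(v,\rho)\in\sigma$. Define

$$\begin{aligned}
R(\sigma,0)&=\operatorname{conv}\{\tfrac12(x+x')\mid (x,x')\text{ is a pair obeying }\sigma\},\\
R(\sigma,j)&=\bigcap_{v\in V}\operatorname{conv}\bigcup_{\rho=0}^{q-1}R(\sigma\cup\{(v,\rho)\},j-1)\qquad(j\ge1),
\end{aligned}\tag{2}$$

and let $R_k=R(\emptyset,k)$.

By induction on $j$, we have $R(\sigma,j)\subseteq R(\sigma,0)\subseteq T_{LP}$, and $R(\sigma,j)$ contains every stable multi-set $x$ for which $(x,x)$ obeys $\sigma$. Hence

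$$T_{IP}\subseteq R_k\subseteq T_{LP}.$$

To formulate $R(\sigma,0)$, we use rounded shifts of the variables, a device taken from Conforti, Di Summa, Eisenbrand, and Wolsey [6].

**Lemma 3.3** *The polytope $R(\sigma,0)$ has a linear formulation of size $O(k(n+m))$.*

**Proof.** Introduce variables $\xi_{v,j}$ and $\xi'_{v,j}$ for $0\le j<q$. Extend the notation to all $j\in\mathbb Z$ by $\xi_{v,j+q}=\xi_{v,j}+1$, and likewise for $\xi'$. Consider the following constraints together with those obtained by exchanging $\xi$ and $\xi'$:

$$\begin{aligned}
&\xi_{v,j-1}\le\xi_{v,j} &&v\in V,\ 0\le j<q,\\
&\xi_{v,0}\ge0,\qquad \xi_{v,q-1-\alpha_v}\le0&&v\in V,\\
&\xi_{u,j}+\xi'_{v,q-1-\beta_{uv}-j}\le0&&uv\in E,\ 0\le j<q,\\
&\xi_{v,-\rho}-\xi_{v,-\rho-1}\ge1&&(v,\rho)\in\sigma .
\end{aligned}$$

The first and third lines are periodic in $j$, so they hold for all $j\in\mathbb Z$.

The integer solutions of the first line are exactly the sequences $\xi_{v,j}=\lfloor(x_v+j)/q\rfloor$ with $x_v\in\mathbb Z$, and then $x_v=\sum_{j=0}^{q-1}\xi_{v,j}$. For such sequences, the second line says $0\le x_v\le\alpha_v$, and the fourth says $x_v\equiv\rho\pmod q$. If $x_u+x'_v\le\beta_{uv}$, the two numerators in the third line sum to at most $q-1$, so that line holds. The converse follows by taking $j=-x_u$. Thus the integer solutions correspond to the pairs obeying $\sigma$.

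After replacing $\xi'$ with $-\xi'$, each row has at most one entry $+1$, at most one entry $-1$, and no other nonzero entry. The matrix is therefore totally unimodular. The system is bounded by its first two lines, so it defines an integer polytope. Its image under the map with coordinates $\frac12\sum_{j=0}^{q-1}(\xi_{v,j}+\xi'_{v,j})$ is $R(\sigma,0)$. ■

**Corollary 3.4** *The polytope $R_k$ has a linear formulation of size $O((2kn)^k\,k(n+m))$. It can be constructed in time polynomial in $(2kn)^k$ and the encoding length of the instance.*

**Proof.** Apply Balas' construction to (2). The sizes at level $j$ satisfy $s_j\le nq(s_{j-1}+1)$, hence $s_k+2\le(nq)^k(s_0+2)$. ■

### 3.3 Branching on residues

For stable sets, the argument of [17] finds a vertex for which both $x_v=0$ and $x_v=1$ lower the LP bound. We need the same progress from prescribing only a residue.

Let $a$ have positive surplus on a graph $H$ with vertex set $W$. An *$H$-pair* consists of vectors $w,w'\in(\mathbb Z+\frac12)^W$ with

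$$w_u+w'_v\le0\quad\text{and}\quad w'_u+w_v\le0\qquad\forall uv\in E(H).$$

Its *cost* is the integer $-a^T(w+w')$. It is *symmetric at $v$* if $w_v=w'_v$.

**Lemma 3.5** *Every $H$-pair has non-negative cost. If $w=w'$, the cost is at least $\delta(H,a)$. If $H$ is connected, all numbers $w_v$ and $-w'_v$, $v\in W$, lie in one interval whose length is at most the cost.*

**Proof.** For $\theta\in\mathbb Z$, let $A_\theta=\{v\mid w_v>\theta\}$ and $B_\theta=\{v\mid -w'_v>\theta\}$. Then $\Gamma(A_\theta)\subseteq B_\theta$, and the cost equals

$$\sum_{\theta\in\mathbb Z}\big(a(B_\theta)-a(A_\theta)\big).\tag{3}$$

First let $H$ be connected, and let $\Gamma(A)\subseteq B$. We claim that $a(B)-a(A)\ge1$ unless $A=B=\emptyset$ or $A=B=W$. This is clear for $A=\emptyset$. If $A=W$, then $B=W$, since positive surplus excludes isolated vertices.

In the remaining case, $I=A\setminus\Gamma(A)$ is stable, $\Gamma(I)\subseteq\Gamma(A)\setminus A$, and

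$$a(B)-a(A)\ge a(\Gamma(A)\setminus A)-a(I).$$

If $I\neq\emptyset$, the right hand side is positive by the surplus condition. If $I=\emptyset$, it is positive because $H$ is connected. This proves the claim.

Hence every term of (3) is non-negative. Moreover, each integer $\theta$ between the smallest and the largest of the numbers $w_v,-w'_v$ contributes at least 1. This gives the statement about the interval.

For arbitrary $H$, the terms of (3) are non-negative by summing over the components. If $w=w'$, then $A_0$ is stable and $B_0=W\setminus A_0$, so the term for $\theta=0$ is at least $\delta(H,a)$. ■

Let $\tau$ be a set of conditions $(v,\rho)$ with $v\in W$ and $\rho\in\mathbb Z+\frac12$. An $H$-pair *obeys* $\tau$ if $w_v\equiv w'_v\equiv\rho\pmod{2k}$ for all of them. Let $\kappa(\tau)$ be the least cost of such a pair, or $\infty$ if there is none. Pairs that obey $\tau$ and have this cost are called *$\tau$-optimal*.

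**Lemma 3.6** *If $\kappa(\tau)<\min\{k,\delta(H,a)\}$, then there is a vertex $v\in W$ such that*

$$\kappa(\tau\cup\{(v,\rho)\})\ge\kappa(\tau)+1\qquad\text{for all }\rho\in\mathbb Z+\tfrac12 .$$

**Proof.** Suppose not. Then for each $v$ there is a $\tau$-optimal pair $p^v$ with $w_v\equiv w'_v\pmod{2k}$. We construct an $H$-pair of cost $\kappa(\tau)$ that is symmetric at every vertex, contradicting Lemma 3.5. This pair need not obey $\tau$.

The constraints and costs decompose over the components of $H$, and each component has optimal cost at most $k-1$. We may therefore carry out the construction for each component separately. So assume that $H$ is connected and $\kappa(\tau)\le k-1$.

*Step 1: turning congruence into equality.* Shifting a pair by $j\in\mathbb Z$, that is, passing to $(w-j\mathbb 1,w'+j\mathbb 1)$, preserves the edge constraints and the cost. Let $\tau^+$ arise from $\tau$ by adding $k$ to each $\rho$. Shifts by even multiples of $k$ preserve both sets of conditions, while shifts by odd multiples exchange them. In particular, $\kappa(\tau^+)=\kappa(\tau)$.

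If $w_v-w'_v=2ki$ in $p^v$, shift $p^v$ by $ki$. The result, again called $p^v$, is symmetric at $v$ and is $\tau$-optimal or $\tau^+$-optimal.

*Step 2: the same alternative holds for all $v$.* This is trivial if $\tau=\emptyset$. Otherwise fix $(u,\rho)\in\tau$. Lemma 3.5, applied to $p^v=(w,w')$, gives

$$|w_u-w'_u|\le|w_u-w_v|+|w'_v-w'_u|\le2k-2 .$$

Since $w_u\equiv w'_u\pmod{2k}$, it follows that $w_u=w'_u$. The same lemma now yields $2|w_u|=|w_u-(-w'_u)|\le k-1$.

The residue classes of $\rho$ and $\rho+k$ modulo $2k$ cannot both meet the interval $[-\frac{k-1}2,\frac{k-1}2]$. Hence the alternative does not depend on $v$. Let $\mathcal O$ be the corresponding set of optimal pairs. It contains every $p^v$.

*Step 3: combining the pairs.* We use the median operation familiar from 2-satisfiability. The set $\mathcal O$ is closed under the exchange $p=(w,w')\mapsto\bar p=(w',w)$. For $(w,w'),(y,y')\in\mathcal O$, both

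$$(\max\{w,y\},\min\{w',y'\})\quad\text{and}\quad(\min\{w,y\},\max\{w',y'\})$$

are $H$-pairs obeying the same conditions. Their costs sum to $2\kappa(\tau)$, so both belong to $\mathcal O$. The median of three numbers is the maximum of their pairwise minima, and also the minimum of their pairwise maxima. Consequently $\mathcal O$ is closed under coordinatewise medians of three pairs.

For $p\in\mathcal O$, the median of $p$, $\bar p$, and $p^v$ is symmetric at $v$ and at every vertex where $p$ is symmetric. Applying this for each $v$ in turn gives the required pair. ■

For any graph $H$, call $w\in\mathbb R^{V(H)}$ *$k$-deep* for $H$ if $w_u+w_v\le0$ on all edges and

$$-2\,a^Tw[W]\ge\min\{k,\delta(H[W],a)\}\tag{4}$$

whenever $W\subseteq V(H)$ and $a$ has positive surplus on $H[W]$. This property passes to induced subgraphs.

**Proposition 3.7** *Let $x^*\in T_{LP}$ be half integer, with tight graph $H$ on $F$. For every $x\in R_k$, the vector $(x-x^*)[F]$ is $k$-deep for $H$.*

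**Proof.** The edge conditions follow from $x\in T_{LP}$. Fix $W$ and $a$ as in (4), put $\delta=\delta(H[W],a)$, and let $\kappa$ refer to $H[W]$ and $a$. For a pattern $\sigma$ that involves only vertices of $W$, let $\sigma^*=\{(v,\rho-x^*_v)\mid(v,\rho)\in\sigma\}$. We show by induction on $j$ that

$$-2\,a^T(x-x^*)[W]\ge\min\{\kappa(\sigma^*)+j,\ k,\ \delta\}\qquad\forall x\in R(\sigma,j).\tag{5}$$

If a pair $(y,y')$ obeys $\sigma$, then $((y-x^*)[W],(y'-x^*)[W])$ is an $H[W]$-pair obeying $\sigma^*$. Its cost is the left hand side of (5) at $x=\frac12(y+y')$. This settles $j=0$.

Let $j\ge1$. If $\kappa(\sigma^*)\ge\min\{k,\delta\}$, then (5) follows from $R(\sigma,j)\subseteq R(\sigma,0)$. Otherwise take the vertex $v$ from Lemma 3.6. By induction, inequality (5) holds on each of the sets $R(\sigma\cup\{(v,\rho)\},j-1)$. By (2), it holds on $R(\sigma,j)$.

Finally, take $\sigma=\emptyset$ and $j=k$, and use $\kappa(\emptyset)\ge0$. ■

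### 3.4 Separation of inequalities of bounded defect

We can now answer the first question.

**Theorem 3.8** *Let $k\ge1$. Every valid inequality for $T_{IP}$ with integer data and defect at most $k$ is valid for $R_k$.*

*Given a rational point $x$, one can either confirm that $x\in R_k$ or find a valid inequality for $T_{IP}$ that $x$ violates. The running time is polynomial in $(2kn)^k$ and the encoding length of the input.*

**Proof.** Let $c^Tx\le\gamma$ be valid with defect at most $k$, and let $(x^*,H,a)$ be a core of $c$. By Lemma 3.2(iv), the defect is at most $\min\{k,\delta(H,a)\}$. For $x\in R_k$, Lemma 3.2(ii),(iii) and Proposition 3.7 give

$$c^Tx\le z_{LP}(c)+a^T(x-x^*)[F]\le z_{LP}(c)-\tfrac12\min\{k,\delta(H,a)\}\le\gamma .$$

Membership in $R_k$ is a linear feasibility problem by Corollary 3.4. If it is infeasible, Farkas multipliers yield an inequality that is valid for $R_k\supseteq T_{IP}$ and violated by $x$. ■

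The case $k=1$ decides precisely the separation problem of [14], as the next statement shows.

**Proposition 3.9** *The polytope $R_1$ consists of the points of $T_{LP}$ that satisfy all cycle inequalities.*

**Proof.** One inclusion follows from Theorem 3.8. For the other, we use a result of Lovász and Schrijver [17]: if $p\in\mathrm{FRAC}(H)$ satisfies all odd cycle inequalities, then for every vertex $v$ it lies in the convex hull of the faces $p_v=0$ and $p_v=1$ of $\mathrm{FRAC}(H)$.

Let $x\in T_{LP}$ satisfy (1) for all cycles. Replacing each fractional entry with $\lfloor x_v\rfloor+\frac12$ gives a half integer point $x^*\in T_{LP}$. Let $H$ be its tight graph, with vertex set $F$. On the edges of $H$ we have $\beta_{uv}=\lfloor x_u\rfloor+\lfloor x_v\rfloor+1$. Hence $(x-\lfloor x\rfloor)[F]$ lies in $\mathrm{FRAC}(H)$ and satisfies its odd cycle inequalities.

Fix $v\in V$. By Lemma 3.1, together with the quoted result if $v\in F$, the point $x$ is a convex combination of half integer points $y\in T_{LP}$ with $y_v\in\mathbb Z$. Each such $y$ is the midpoint of the pair $(\lceil y\rceil,\lfloor y\rfloor)$, which obeys $\{(v,y_v\bmod2)\}$. Thus $x\in R_1$. ■

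### 3.5 Higher Chvátal closures

Inequalities of bounded rank need not have bounded defect. We borrow an idea of Bienstock and Zuckerberg [2]: enforce the shallow cuts exactly, and scale the point to absorb the rounding in the others.

In set covering, the scaling has a single center. Here, different cuts are measured from different optima of $T_{LP}$, and scaling may leave the polytope. We deal with the first difficulty by passing to cores and with the second by truncation.

For a real vector $w$, define

$$\pi(w)_v=\tfrac12+\max\{-\tfrac12,\min\{\tfrac12,w_v\}\}.$$

Truncation to $[-\frac12,\frac12]$ is odd, non-decreasing, and 1-Lipschitz. So for $\mu>0$, the condition $w_u+w_v\le0$ implies

$$0\le1-\pi(\mu w)_u-\pi(\mu w)_v\le-\mu(w_u+w_v).$$

Suppose that $w_u+w_v\le0$ on all edges of $H$. Then $\pi(\mu w)\in\mathrm{FRAC}(H)$. If in addition $(x^*,H,a)$ is a core of $c$, Lemma 3.2(i) gives $a^Tw\le0$ and

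$$c^T\big(\lfloor x^*\rfloor+\pi(\mu w)\big)=z_{LP}(c)+a^T\big(\pi(\mu w)-\tfrac12\mathbb 1\big)\ge z_{LP}(c)+\mu\,a^Tw .\tag{6}$$

For $t\ge1$, put $\mu_t=1+2(t-1)/k$.

**Lemma 3.10** *If $w$ is $k$-deep for $H$, then $\pi(\mu_tw)\in\mathrm{FRAC}(H)^{(t)}$ for all $t\ge1$.*

**Proof.** We use induction on $t$, for all graphs simultaneously. Let $x=\pi(\mu_tw)\in\mathrm{FRAC}(H)$, and put $S=\{v\mid x_v=1\}$ and $U=\{v\mid0<x_v<1\}$. The point $e^S+\frac12e^U$ lies in $\mathrm{FRAC}(H)$ and has tight graph $H[U]$. By Lemma 3.1, it suffices to prove $x[U]\in\mathrm{FRAC}(H[U])^{(t)}$. Since $w[U]$ is $k$-deep for $H[U]$, we may assume $U=V(H)$. Then $x=\frac12\mathbb 1+\mu_tw$.

Let $c$ be integer and $\gamma=\lfloor z(\mathrm{FRAC}(H)^{(t-1)},c)\rfloor$. We must show $c^Tx\le\gamma$. Take a core $(x^*,H[F],a)$ of $c$ in the stable set instance on $H$, and put

$$L=z(\mathrm{FRAC}(H),c),\qquad D=L-\gamma,\qquad d=-a^Tw[F]\ge0 .$$

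Lemma 3.2(ii) gives $c^Tx\le L-\mu_td$, so it remains to prove $\mu_td\ge D$. The inequality with left hand side $c$ and right hand side $\gamma$ is valid for all stable sets of $H$. Hence Lemma 3.2(iv) and (4) imply

$$d\ge\min\{k/2,\,D\}.$$

If $D\le k/2$, we are done. This covers $t=1$, where $D=L-\lfloor L\rfloor\le\frac12$.

Otherwise $t\ge2$ and $d\ge k/2$. By induction and Lemma 3.1,

$$\lfloor x^*\rfloor+\pi(\mu_{t-1}w[F])\in\mathrm{FRAC}(H)^{(t-1)}.$$

By (6), this point has value at least $L-\mu_{t-1}d$. Therefore $\gamma>L-\mu_{t-1}d-1$, and

$$D<\mu_{t-1}d+1\le(\mu_{t-1}+2/k)\,d=\mu_td .\qquad■$$

This answers the second question.

**Theorem 3.11** *For every stable multi-set instance, all $k,t\ge1$, and all $c\in\mathbb R^V$,*

$$z_{LP}(c)-z(R_k,c)\ \ge\ \frac{k}{k+2t-2}\,\big(z_{LP}(c)-z(T^{(t)},c)\big).$$

*In particular, if $0<\varepsilon<1$ and $k\ge2(t-1)/\varepsilon$, then*

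$$T_{IP}\subseteq R_k\subseteq(1-\varepsilon)\,T^{(t)}+\varepsilon\,T_{LP}.$$

**Proof.** By scaling and continuity, we may assume that $c$ is integer. Let $(x^*,H,a)$ be a core of $c$, let $x\in R_k$, and put $w=(x-x^*)[F]$. Proposition 3.7 and Lemmas 3.10 and 3.1 show that $\lfloor x^*\rfloor+\pi(\mu_tw)\in T^{(t)}$. By (6) and Lemma 3.2(ii),

$$z_{LP}(c)-z(T^{(t)},c)\le-\mu_t\,a^Tw\le\mu_t\big(z_{LP}(c)-c^Tx\big).$$

Choosing $x$ optimal gives the first statement.

If $k\ge2(t-1)/\varepsilon$, then $1/\mu_t\ge1-\varepsilon$. Thus $z(R_k,c)\le(1-\varepsilon)z(T^{(t)},c)+\varepsilon z_{LP}(c)$ for all $c$, which is the claimed inclusion. ■

By Proposition 3.9, the cycle inequalities alone always close at least $1/(2t-1)$ of the gap closed by $t$ rounds of Chvátal cuts. The two theorems also have the following immediate consequences.

**Corollary 3.12** *Fix $k,t\ge1$ and $0<\varepsilon<1$.*

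*(i) If $T_{IP}$ is described by inequalities of defect at most $k$, then $T_{IP}=R_k$. On such instances, the stable multi-set problem is solvable in polynomial time.*

*(ii) On instances with $T^{(t)}=T_{IP}$, one can compute in polynomial time, for rational $c$, a number $\bar z$ with*

$$z_{IP}(c)\le\bar z\le z_{IP}(c)+\varepsilon\big(z_{LP}(c)-z_{IP}(c)\big).$$

By [9], part (i) with $k=1$ contains Corollary 3.15 of [14].

## 4 Lower bounds

We now show that the exponents $O(k)$ and $O(t/\varepsilon)$ are necessary, already for stable sets. A related bound of the form $n^{\Omega(1/\varepsilon)}$ for linear approximations of the matching polytope is due to Sinha [22]. Our proof is a reduction that uses three known results.

**(A)** (Grigoriev [10], Schoenebeck [20].) There are constants $C\in\mathbb N$ and $\eta>0$ with the following property. For every large $N$ there is a system of $M=CN$ equations modulo 2 in $N$ variables, each involving three distinct variables, such that the number $f(y)$ of equations violated by $y\in\{0,1\}^N$ is always at least $M/4$. Moreover, $f-\frac12$ is not a sum of squares of polynomials of degree at most $\eta N$ on $\{0,1\}^N$.

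**(B)** (Lee, Raghavendra, and Steurer [15, Theorem 1.8].) Fix $h:\{0,1\}^N\to\mathbb R_+$ that is not a sum of squares of polynomials of degree at most $d$. Consider the matrix with entries $h(y[S])$, indexed by the $N$-subsets $S\subseteq\{1,\dots,r\}$ and the points $y\in\{0,1\}^r$. Its positive semidefinite rank is $\Omega((r/\log r)^{(d-1)/2})$ as $r\to\infty$.

**(C)** (See [8].) Let $P\subseteq R\subseteq Q$, where $P$ and $Q$ are polytopes and $R$ has a semidefinite formulation of size $s$. Then the matrix of slacks of the inequalities of $Q$ at the vertices of $P$ has positive semidefinite rank at most $s+1$.

### 4.1 The instances

The graph $G_r$ uses the triangle gadget for parity from matching theory. For each $i\in\{1,\dots,r\}$, it has two adjacent vertices $(i,0)$ and $(i,1)$.

For each three-element set $I\subseteq\{1,\dots,r\}$ and each $b\in\{0,1\}$, let $g=(I,b)$ denote the equation $\sum_{i\in I}y_i\equiv b\pmod2$. Add a triangle on new vertices $(g,i)$, $i\in I$, and join $(i,b)$ to $(g,j)$ for all distinct $i,j\in I$. All bounds are 1, and $n=2r+6\binom r3\le r^3$ for $r\ge3$.

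Define the affine function

$$\psi_g(x)=3-\sum_{i\in I}x_{(i,b)}-2\sum_{i\in I}x_{(g,i)}+(1-b)\sum_{i\in I}\big(1-x_{(i,0)}-x_{(i,1)}\big).$$

**Lemma 4.1** *Let $\Psi=\sum_g\psi_g$, summed over a system of $M$ such equations.*

*(i) $\Psi\ge-\frac32M$ on $T_{LP}$.*

*(ii) For each $y\in\{0,1\}^r$ there is a stable set vector $x^y$, independent of the system, such that $\Psi(x^y)$ is the number of equations violated by $y$.*

*(iii) If $t\ge2$ and every $y$ violates at least $t-1$ equations, then $\Psi\ge t-1$ on $T^{(t)}$.*

**Proof.** The function $\psi_g$ is the sum of the slacks of three triangle inequalities and, if $b=0$, of three edge inequalities. Hence $\psi_g\ge-\frac32$ on $T_{LP}$ and $\psi_g\ge0$ on $T^{(1)}$. This proves (i).

For (ii), select the vertices $(i,y_i)$. The equation $g$ holds exactly if an odd number of the vertices $(i,b)$, $i\in I$, is selected. If only one of them, $(i,b)$, is selected, add $(g,i)$. If none is selected, add any one vertex of the triangle of $g$. The resulting set is stable, and $\psi_g$ equals 0 if $g$ holds and 1 otherwise.

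For (iii), we prove the following statement for $j=1,\dots,t-1$: every subsystem $J$ with $|J|\ge M-(t-1)+j$ satisfies $\sum_{g\in J}\psi_g\ge j$ on $T^{(j+1)}$.

For $j=1$, the subsystem $J$ is unsatisfiable, so some of its equations add up to $0\equiv1$. Coefficientwise,

$$\psi_g\equiv b+\sum_{i\in I}x_{(i,1)}\pmod 2.$$

The sum of $\psi_g$ over these equations therefore has even coefficients and an odd constant term. It is non-negative on $T^{(1)}$. Dividing by 2 and rounding shows that it is at least 1 on $T^{(2)}$. The remaining terms of $J$ are non-negative there.

The step from $j$ to $j+1$ is the usual averaging argument. Adding the inequalities for all $J\setminus\{g\}$ gives $\sum_{g\in J}\psi_g\ge j|J|/(|J|-1)>j$ on $T^{(j+1)}$. Rounding gives the lower bound $j+1$ on $T^{(j+2)}$. ■

### 4.2 Size of formulations

**Theorem 4.2** *There is a constant $\eta_0>0$ such that the following holds. Fix an integer $k\ge1/\eta_0$, an integer $t\ge2$, and $0<\varepsilon\le\eta_0$. Let $r$ be sufficiently large in terms of these parameters. Let $R\supseteq T_{IP}$ be a convex relaxation for $G_r$ with a linear or semidefinite formulation of size $s$.*

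*(i) If $R$ satisfies all valid inequalities of defect at most $k$, then $s\ge n^{\eta_0k}$.*

*(ii) If $R\subseteq(1-\varepsilon)T^{(t)}+\varepsilon T_{LP}$, then $s\ge n^{\eta_0t/\varepsilon}$.*

**Proof.** In both cases $R\subseteq T_{LP}$. Put

$$N=\Big\lfloor\frac{k-2}{3C}\Big\rfloor\ \text{ in case (i)},\qquad N=\Big\lfloor\frac{t-1}{4C\varepsilon}\Big\rfloor\ \text{ in case (ii)}.$$

If $\eta_0\le1/32$ is small enough, then $N$ is large enough for (A). Place the system from (A) on each $N$-subset $S\subseteq\{1,\dots,r\}$, in increasing order of the variables. Let $\Psi_S$ be the corresponding function. We claim that $\Psi_S\ge\frac12$ on $R$.

In case (i), Lemma 4.1 shows that $\Psi_S\ge1$ is valid and has defect at most $2+3M\le k$.

In case (ii), we have $(t-1)/(8\varepsilon)\le M\le(t-1)/(4\varepsilon)$, and hence $M/4\ge t-1$. By Lemma 4.1, every point of $R$ satisfies

$$\Psi_S\ge(1-\varepsilon)(t-1)-\tfrac32\varepsilon M\ge(\tfrac58-\varepsilon)(t-1)\ge\tfrac12 .$$

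Apply (C) with $P=T_{IP}$ and $Q=\{x\in T_{LP}\mid\Psi_S(x)\ge\frac12\ \ \forall S\}$. By Lemma 4.1(ii), the slack matrix contains the matrix with entries $f(y[S])-\frac12$. From (A) and (B) we obtain

$$s+1=\Omega\big((r/\log r)^{(\eta N-1)/2}\big).$$

We may assume $\eta N\ge4$. For large $r$, this gives $s\ge r^{\eta N/4}\ge n^{\eta N/12}$. Finally, $N\ge k/(6C)$ in case (i) and $N\ge t/(16C\varepsilon)$ in case (ii). Both statements follow for sufficiently small $\eta_0$. ■

## 5 Concluding remarks

The cycle relaxation is the first member of a hierarchy whose number of constraints does not depend on the vertex and edge bounds. Its $k$-th member implies every valid inequality of defect at most $k$. It also recovers nearly all of the gap closed by the $t$-th Chvátal closure once $k$ is large compared with $t$.

Several questions remain. For $k\ge2$, our algorithm need not return an inequality of defect at most $k$, and it relies on linear programming rather than shortest paths. A combinatorial algorithm for defect 2 would be of practical interest. Theorem 4.2 restricts the size of formulations only, so faster separation by other means is not excluded. We also do not know whether Theorem 3.11 has an analogue for iterated split closures.
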